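# Coalescence times of monotone birth-and-death samplers and the slowest log-concave target

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the running time of Masuyama's monotone birth-and-death perfect samplers for log-concave targets on $\{0,1,\dots,N\}$. We first give an explicit formula for the expected coalescence time, valid for every such target up to absolute constants. We then show that, under a regularity condition, the coalescence time is asymptotic to the min-entropy of the target divided by a discrete Fisher information. The uniform target is known to mix slowest, but it is not the slowest to coalesce. The worst case is $(1+o(1))N^2\ln N/(2\pi^2)$, and it is attained asymptotically only by the squared sine distribution. We also find the asymptotically optimal block size of the read-once sampler.

## 1 Introduction

Monotone coupling from the past (CFTP), due to Propp and Wilson (1996), runs the highest and lowest copies of a monotone chain with common random numbers until they meet. Masuyama (2017) attached a monotone birth-and-death process (MBD) to each positive target $\{\pi(i)\}$ on $\mathbb Z_N=\{0,1,\dots,N\}$, $N\ge1$. He bounded its coalescence time $T_{\rm C}$ by passage times between the endpoints, and obtained $\mathsf E[T_{\rm C}]\le\theta N$ with an explicit parameter $\theta$.

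For log-concave targets, this MBD is the chain that Fill and Kahn (2013) proved to mix fastest among monotone birth-and-death chains. They also showed that, within this family, the uniform target has the largest separation distance at every time. We ask whether the uniform target is also the slowest for the *sampler* and, more generally, which feature of the target determines $T_{\rm C}$.

Existing results leave a logarithmic gap. For the uniform target, $\mathsf E[T_{\rm C}]$ has order $N^2$ (Ruttor et al., 2004). In general, Propp and Wilson (1996) place it between the mixing time and $O(\ln N)$ times the mixing time, and the mixing time is known up to constants (Chen and Saloff-Coste, 2013). Thus the worst log-concave case was known to lie between $N^2$ and $N^2\ln N$ in order. The bound $\theta N$ can be much larger than both.

Throughout, the target is positive and log-concave, and $\pi(-1)=\pi(N+1)=0$. Without an argument, $\pi$ is the circle constant. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to absolute constant factors. For $-1\le i\le N$, let
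$$
s_i=\frac{\pi(i+1)-\pi(i)}{\pi(i+1)+\pi(i)},\qquad \delta_i=s_i^2\{\pi(i)+\pi(i+1)\},\qquad F_i=\sum_{j\le i}\pi(j).
$$
By log-concavity, $s_i$ is nonincreasing, from $s_{-1}=1$ to $s_N=-1$. The birth and death probabilities of the MBD are
$$
p_i=\frac{1+s_i}2,\qquad q_i=\frac{1-s_{i-1}}2,\qquad i\in\mathbb Z_N .
$$
Masuyama's update function sends $(i,u)$ to $i+1$ if $u>1-p_i$, to $i-1$ if $u<q_i$, and to $i$ otherwise. The copies $\{X_n^{(k)}\}$, started at $k\in\mathbb Z_N$, share the same i.i.d. uniform variables. They preserve their order, and $T_{\rm C}=\inf\{n:X_n^{(0)}=X_n^{(N)}\}$.

Fix a mode $m$. For $0\le i<N$ and $x\le y$, put
$$
M=\frac1{\pi(m)},\qquad L=1+\ln M,\qquad \rho_i=\frac1{\pi(i)}+\frac1{\pi(i+1)},\qquad R(x,y)=\sum_{i=x}^{y-1}\rho_i,
$$
$$
H=\sum_{i=0}^{m-1}F_i\rho_i+\sum_{i=m}^{N-1}(1-F_i)\rho_i .
$$
Here $R(x,y)$ is the mean commute time between $x$ and $y$, and $H$ is the sum of the mean passage times from $0$ and from $N$ to $m$. A *window* is an interval $W=\{a,\dots,b\}\subseteq\mathbb Z_N$ containing $m$. Let
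$$
R_W=R(a,b),\qquad \Delta_W=\sum_{i=a-1}^b\delta_i,\qquad \Delta=\Delta_{\mathbb Z_N},\qquad \tau=\min_W\Big(R_W+\frac L{\Delta_W}\Big),
$$
where $L/0=\infty$. The quantity $\Delta$ is a discrete version of half the Fisher information.

We first prove that every log-concave target satisfies
$$
\mathsf E[T_{\rm C}]\asymp H+\tau. \tag{1.1}
$$
Next, we show that $T_{\rm C}\sim L/\Delta$ when almost all the information lies in a window that is crossed quickly. Finally, we answer the first question:
$$
\max_{\text{log-concave targets on }\mathbb Z_N}\mathsf E[T_{\rm C}]\sim\frac{N^2\ln N}{2\pi^2}. \tag{1.2}
$$
So the logarithm in the Propp–Wilson bound is attained.

Two classical facts guide the proofs. First, nearby solutions of a one-dimensional gradient diffusion with common standard noise contract at a rate equal to half the Fisher information of the invariant density. On such synchronization, see Flandoli et al. (2017) and Aryasova et al. (2020). Second, the squared sine minimizes Fisher information on an interval (see Huber, 1974). Contraction rates describe small gaps over infinite time, and $\Delta$ can greatly overstate the rate that matters for coalescence (Example 2.2). Our main tool, Lemma 2.3, controls gaps of every size in the lattice chain through functionals of single copies.

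Section 2 contains the results on $T_{\rm C}$. Section 3 applies them to the Doubling-MBD and Read-once-MBD samplers.

## 2 Coalescence time of the monotone BD-process

Section 2.1 collects one-copy estimates, and Section 2.2 studies the distance between two copies. Section 2.3 derives the order and the asymptotics of $T_{\rm C}$. Section 2.4 identifies the slowest target.

### 2.1 Preliminary estimates

Since $p_i+q_{i+1}=1$, one update can be described as follows. Draw $J\in\mathbb Z_N$ with $\mathsf P(J>i)=p_i$, and hence $\mathsf P(J<i)=q_i$. Then move each copy one step toward $J$, leaving a copy at $J$ in place. Note that $\rho_i\ge2M$ and
$$
p_i\rho_i=\frac1{\pi(i)}\quad(i<N),\qquad q_i\rho_{i-1}=\frac1{\pi(i)}\quad(i>0). \tag{2.1}
$$
Coalescence of any one block of updates forces coalescence of the whole sequence. Hence, as in Propp and Wilson (1996),
$$
\mathsf P(T_{\rm C}>kn)\le\mathsf P(T_{\rm C}>n)^k,\qquad \mathsf E[T_{\rm C}]\le \frac n{\mathsf P(T_{\rm C}\le n)}. \tag{2.2}
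$$

Let $P$ be the transition matrix. For a function $g$, write $\bar g=\sum_i\pi(i)g(i)$. A solution of the Poisson equation $u-Pu=g-\bar g$ satisfies
$$
u(i)-u(i+1)=\rho_i\sum_{j\le i}\pi(j)\{g(j)-\bar g\},\qquad
\mathsf E\sum_{k<n}g(X_k^{(x)})=n\bar g+u(x)-\mathsf E[u(X_n^{(x)})]. \tag{2.3}
$$

**Lemma 2.1.**

1. We have $H\le2MN$. For $0<\eta\le1$, the set $\{i:\pi(i)\ge\eta/M\}$ is a window with $R_W\le2M^2/\eta^2$, and the mass on each side of it is at most $\eta$.
2. For $n\ge1$ and $l\in\mathbb Z_N$, both $\mathsf P(X_n^{(0)}\le l)$ and $\mathsf P(X_n^{(N)}\le l)$ are within $H/n$ of $F_l$.
3. We have $M^2\le16H$ and $H\le516\,\mathsf E[T_{\rm C}]$.
4. We have $\Delta\ge1/(2M^2)$ and $\tau\le160LH$.

*Proof.* For $i\le m$, log-concavity gives $\pi(i-k)/\pi(i)\le\pi(m-k)/\pi(m)$ for $0\le k\le i$. Summing over $k$, and arguing symmetrically on the right, we get
$$
F_i\le M\pi(i)\quad(i\le m),\qquad 1-F_{i-1}\le M\pi(i)\quad(i\ge m). \tag{2.4}
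$$
Thus each term of $H$ is at most $2M$, and the mass bound in (1) holds. The window in (1) has at most $M/\eta$ states, and $\rho_i\le2M/\eta$ between them. This proves (1).

Let $H_*=\sum_{i<N}\min(F_i,1-F_i)\rho_i\le H$ and $e_n(l)=\mathsf P(X_n^{(0)}\le l<X_n^{(N)})$. By monotonicity, $\mathsf P(X_n^{(0)}\le l)$ decreases to $F_l$ and $\mathsf P(X_n^{(N)}\le l)$ increases to $F_l$. Their difference is $e_n(l)$. Applying (2.3) to the indicator of $\{0,\dots,l\}$ gives
$$
\sum_{n\ge0}e_n(l)=\sum_{i<N}\rho_iF_{\min(i,l)}\{1-F_{\max(i,l)}\}\le H_*. \tag{2.5}
$$
Since $e_n(l)$ is nonincreasing in $n$, (2) follows.

Choose $\mu$ with $F_{\mu-1}\le1/2\le F_\mu$. Add the identities (2.5) for $l=\mu-1$ and $l=\mu$, and use $e_n(l)\le\mathsf P(T_{\rm C}>n)$. This yields $H_*\le4\mathsf E[T_{\rm C}]$.

A term of $H$ differs from the corresponding term of $H_*$ only if $i<m$ and $F_i>1/2$, or $i\ge m$ and $F_i<1/2$. In both cases (2.4) gives $\pi(i),\pi(i+1)>1/(2M)$. There are at most $2M$ such indices, so $H\le H_*+8M^2$.

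Every term of $H_*$ is at least one. Also $H_*\ge2M\sum_i\pi(i)|i-\mu|$. When $M\ge4$, the states within distance $M/8$ of $\mu$ have mass at most $1/2$, so $H_*\ge M^2/8$. Thus $M^2\le16H_*$ in all cases, and (3) follows.

For (4), take the window in (1) with $\eta=1/2$. Then $\sum_{i=a-1}^b|\pi(i+1)-\pi(i)|\ge1/M$, and the Cauchy–Schwarz inequality gives $\Delta_W\ge1/(2M^2)$. Hence $\tau\le8M^2+2M^2L\le160LH$. ∎

The next estimate uses the argument behind Kac's moment formula.

**Lemma 2.2.** *Let $g\ge0$ vanish outside a window $W$, and let $h=H+R_W$. For every $x$ and every $n\ge h$,*
$$
\mathsf E\Big[\Big(\sum_{k<n}g(X_k^{(x)})-n\bar g\Big)^2\Big]\le9\bar g^2nh .
$$

*Proof.* We may assume $\bar g=1$. Write $S_n=\sum_{k<n}g(X_k^{(x)})$. The sum over $j$ in (2.3) has absolute value $F_i$ for $i<a$, equals $1-F_i$ for $i\ge b$, and has absolute value at most one otherwise. So $u$ has oscillation at most $h$, and $|\mathsf E[S_n]-n|\le h$ for every starting state and every $n$. By the Markov property,
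$$
\mathsf E[S_n^2]\le2\sum_{k<n}\mathsf E[g(X^{(x)}_k)](n-k+h)=2\sum_{j=1}^n\mathsf E[S_j]+2h\mathsf E[S_n]\le n^2+n+4nh+2h^2 .
$$
Therefore $\mathsf E[(S_n-n)^2]\le n+6nh+2h^2\le9nh$, because $1\le h\le n$. ∎

### 2.2 Distance between two copies

We measure the distance between two copies by $R$. Define
$$
g_+(z)=2s_{z-1}^2\,1\{z\le m\},\qquad g_-(z)=2s_z^2\,1\{z\ge m\}.
$$
For a window $W$, let $g_\pm^W=g_\pm1_W$ and $G_W=\overline{g_+^W}+\overline{g_-^W}$. Since $2\max\{\pi(i),\pi(i+1)\}=(1+|s_i|)\{\pi(i)+\pi(i+1)\}$, we have
$$
G_W=\sum_{i=a-1}^b(1+|s_i|)\delta_i\in[\Delta_W,2\Delta_W]. \tag{2.6}
$$
The following lemma controls the contraction from both sides. The two bounds use the same functions $g_\pm$, with the roles of the copies exchanged.

**Lemma 2.3.** *Let one update send $x<y$ to $x'\le y'$. Put $R=R(x,y)$ and $R'=R(x',y')$.*

1. *For $0<\varepsilon<1/2$,*
$$
\mathsf E[(R'/R)^\varepsilon]\le\exp\{-\varepsilon(1-\varepsilon)[g_+(y)+g_-(x)]\}.
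$$
2. *Let $0<\eta\le1/20$. Suppose that $D:=y-x\ge1/\eta$ and $s:=\max_{x-1\le i\le y}|s_i|\le\eta$. Put $\xi=R'/R-1$ and $\kappa=\mathsf P(x\le J\le y)$. Then $\mathsf E[\xi]=0$, $|\xi|\le6\eta$ and*
$$
\mathsf E[\xi^2]\le2(1+11\eta)[g_+(x)+g_-(y)]+8\kappa/D^2 .
$$

*Proof.* By (2.1), the function $R(0,\cdot)$ has zero drift in the interior, positive drift at $0$ and negative drift at $N$. So $\mathsf E[R']\le R$, with equality if $0<x<y<N$.

(1) If $x<m<y$, the claim is Jensen's inequality. The other two cases, $y\le m$ and $x\ge m$, are disjoint and symmetric. Suppose $y\le m$, and put $p=p_{y-1}\ge1/2$ and $q=q_y=1-p$.

The event $\{J\ge y\}$ has probability $p$. On this event, $x'=x+1$ and $y'=y+1\{J>y\}$. For $x<i<y$, we have $p\rho_i\le p_i\rho_i=q_i\rho_{i-1}\le q\rho_{i-1}$. Hence
$$
\mathsf E[R';J\ge y]=p\sum_{i=x+1}^{y-1}\rho_i+p_y\rho_y\le qR,
$$
where the term $p_y\rho_y$ is omitted if $y=N$.

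Let $w=\mathsf E[R'/R;J\ge y]\le q$. Jensen's inequality, applied on the event and on its complement, gives
$$
\mathsf E[(R'/R)^\varepsilon]\le p^{1-\varepsilon}w^\varepsilon+q^{1-\varepsilon}(1-w)^\varepsilon .
$$
The right side increases in $w\in[0,p]$, so we may replace $w$ by $q$. With $s_{y-1}=\tanh z$, the result is $\cosh((1-2\varepsilon)z)/\cosh z$. By concavity of $\tanh$ on $[0,\infty)$,
$$
\ln\frac{\cosh z}{\cosh((1-2\varepsilon)z)}=\int_{(1-2\varepsilon)z}^z\tanh t\,dt\ge2\varepsilon(1-\varepsilon)z\tanh z\ge2\varepsilon(1-\varepsilon)s_{y-1}^2 .
$$
This proves (1).

(2) Since $s<1$, we have $0<x<y<N$, and so $\mathsf E[\xi]=0$. Put $\omega=(1-s)/(1+s)$. For $x-1\le i<y$,
$$
\rho_{i+1}/\rho_i=(1-s_i)/(1+s_{i+1})\in[\omega,1/\omega].
$$
If $J\notin[x,y]$, both copies move in the same direction, so $|\xi|\le2s/(1-s)$.

If $J\in[x,y]$, then $0\le R-R'\le\rho_x+\rho_{y-1}$. Each of $\rho_x/R$ and $\rho_{y-1}/R$ is at most
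$$
\frac1{\sum_{j<D}\omega^j}=1-\omega+\frac{\omega^D}{\sum_{j<D}\omega^j}\le2s+\frac1D .
$$
So $|\xi|\le4s+2/D$ in this case. Since $\kappa=(s_{x-1}-s_y)/2\le s$,
$$
\mathsf E[\xi^2]\le\frac{4s^2}{(1-s)^2}+\kappa\Big(32s^2+\frac8{D^2}\Big)\le4(1+11\eta)s^2+\frac{8\kappa}{D^2}.
$$
Finally, $s=\max(s_{x-1},-s_y)$, which gives $2s^2\le g_+(x)+g_-(y)$. ∎

**Proposition 2.1 (Upper bound).** *Let $0<\varepsilon\le1/50$, and let $W$ be a window with $\Delta_W>0$. There is an integer*
$$
n\le(1+3\varepsilon)\frac L{\Delta_W}+C\varepsilon^{-3}\Big(H+R_W+\frac1{\Delta_W}\Big)
$$
*such that $\mathsf P(T_{\rm C}>n)\le23\varepsilon$ and $\mathsf E[T_{\rm C}]\le n/(1-23\varepsilon)$.*

*Proof.* Let $n_0=\lceil H/\varepsilon\rceil$. By Lemma 2.1(1) and (2), with probability at least $1-4\varepsilon$ both extreme copies lie in $\{i:\pi(i)\ge\varepsilon/M\}$ at time $n_0$. Condition on such positions, restart the clock, and call the copies $X_k\le Y_k$. Put
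$$
R_k=R(X_k,Y_k),\qquad A_k=\sum_{j<k}[g_+(Y_j)+g_-(X_j)].
$$
Then $R_0\le2M^2/\varepsilon^2$, and $R_k\ge2M$ until the copies meet. By Lemma 2.3(1), $R_k^\varepsilon e^{\varepsilon(1-\varepsilon)A_k}$ is a supermartingale. With $\Lambda=(L+3\varepsilon^{-2})/(1-\varepsilon)$, it follows that
$$
\mathsf P(X_k\ne Y_k,\ A_k\ge\Lambda)\le(M/\varepsilon^2)^\varepsilon e^{-\varepsilon(1-\varepsilon)\Lambda}\le\varepsilon .
$$

Take $k=\lceil\varepsilon^{-3}(H+R_W)+\Lambda/\{(1-\varepsilon)\Delta_W\}\rceil$. Apply Lemma 2.2 and Chebyshev's inequality to $g_+^W$ along $Y$ and to $g_-^W$ along $X$. With probability at least $1-18\varepsilon$, we get $A_k\ge(1-\varepsilon)kG_W\ge\Lambda$. Thus $n=n_0+k$ satisfies the tail bound, and (2.2) gives the bound on the mean. ∎

For the lower bound, let $X_0\le Y_0$ be two independent samples from the target, arranged in order. Run the copies $X_k\le Y_k$ from these states. For $t>0$, let $W(t)=\{a,\dots,b\}$ be the largest window with $R(a,m)\le t$ and $R(m,b)\le t$.

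**Proposition 2.2 (Lower bound).** *Fix $0<\varepsilon<1$. Suppose that $t\ge H$ and that $W=W(t)$ satisfies $t\Delta_W\le L^{3/2}$. Put*
$$
A_n'=\sum_{k<n}[g_+^W(X_k)+g_-^W(Y_k)].
$$
*Then $\max_{a-1\le i\le b}|s_i|=o(1)$, and*
$$
\mathsf P(T_{\rm C}\le n)\le\mathsf P\big(A_n'>(1-\varepsilon)L\big)+\frac{4(H+n)}t+o(1).
$$
*Both error terms tend to zero as $M\to\infty$, uniformly in the target, $t$ and $n$.*

*Proof.* We first show that the target is flat on $W$. For $0\le i<N$,
$$
\delta_i\rho_i=\frac{\{\pi(i+1)-\pi(i)\}^2}{\pi(i)\pi(i+1)}\ge\ln^2\frac{\pi(i+1)}{\pi(i)}.
$$
By the Cauchy–Schwarz inequality, $\ln\{\pi(m)/\pi(i)\}\le\sqrt{t\Delta_W}\le L^{3/4}$ for $i\in W$. Thus
$$
\pi(i)\ge e^{-L^{3/4}}/M,\qquad i\in W. \tag{2.7}
$$
Since $t\ge M^2/16$, for $a-1\le i\le b$ we obtain
$$
s_i^2\le\Delta_WMe^{L^{3/4}}\le16L^{3/2}e^{L^{3/4}}/M=o(1).
$$

Next we bound the probability of leaving $W$. Let $\psi(z)=R(z,m)$ for $z<m$, and $\psi(z)=0$ otherwise. By (2.1), $P\psi-\psi\le1_{\{m\}}/\pi(m)$. Moreover, $\psi>t$ to the left of $W$. By optional stopping, a stationary copy visits the left of $W$ by time $n$ with probability at most
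$$
\frac{\bar\psi+n}t=\frac1t\Big(\sum_{i<m}F_i\rho_i+n\Big).
$$
The right side is handled symmetrically. The unordered pair $\{X_k,Y_k\}$ consists of two stationary copies. So both stay in $W$ up to time $n$, except with probability at most $4(H+n)/t$.

Now put $\eta=\varepsilon/40$, $D_k=Y_k-X_k$ and $R_k=R(X_k,Y_k)$. Let $\zeta$ be the first time $k$ at which a copy is outside $W$, or $D_k<1/\eta$, or $A'_{k+1}>(1-\varepsilon)L$. This is a stopping time. For large $M$, Lemma 2.3(2) applies at every $k<\zeta$.

Let $\xi_k=R_{k+1}/R_k-1$. Let $\sigma_k^2$ be its conditional variance, and let $\kappa_k$ be the conditional probability that $J\in[X_k,Y_k]$. Then
$$
\sum_{k<\zeta}\sigma_k^2\le2(1+11\eta)(1-\varepsilon)L+8K,\qquad K=\sum_{k<\zeta}\frac{\kappa_k}{D_k^2}.
$$
The gap never increases, and it decreases strictly when $J\in[X_k,Y_k]$. Hence $\mathsf E[K]\le\sum_{d\ge1}d^{-2}<2$.

The martingales $\sum_{j<k}\xi_j$ and $\sum_{j<k}(\xi_j^2-\sigma_j^2)$, stopped at $\zeta$, therefore have second moments at most $CL$. By the inequalities of Doob and Markov, with probability $1-o(1)$ both stay in $[-L^{2/3},L^{2/3}]$ and $K\le L^{2/3}$. We also have
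$$
\ln(1+\xi)\ge\xi-\frac{\xi^2}{2(1-6\eta)}\quad\text{for }|\xi|\le6\eta,\qquad \frac{1+11\eta}{1-6\eta}\le1+\frac\varepsilon2 .
$$
On the preceding event, it follows that
$$
\ln(R_k/R_0)\ge-(1-\varepsilon/2)L-CL^{2/3},\qquad k\le\zeta. \tag{2.8}
$$

With probability at least $1-2/L-1/M$, we have $D_0\ge M/L$, and thus $R_0\ge2M^2/L$. If both copies are in $W$ and $D_k<1/\eta$, then (2.7) gives $R_k\le2Me^{L^{3/4}}/\eta$. In that case $\ln(R_k/R_0)\le-L+o(L)$, which contradicts (2.8) when $k\le\zeta$.

Consequently, outside an event of probability $o(1)$, staying in $W$ up to time $n$ and $A_n'\le(1-\varepsilon)L$ together force $\zeta\ge n$. Then $R_n>0$ by (2.8), and so $T_{\rm C}>n$. ∎

### 2.3 Order and asymptotics of the coalescence time

**Theorem 2.1.** *Every log-concave target satisfies $\mathsf E[T_{\rm C}]\asymp H+\tau$.*

*Proof.* The upper bound is Proposition 2.1 with $\varepsilon=1/50$, because $L\ge1$.

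By Lemma 2.1(3), it remains to prove $\tau\le C\,\mathsf E[T_{\rm C}]$ when $\tau>K_0H$, where $K_0$ is a large absolute constant. In this case $L>K_0/160$ by Lemma 2.1(4), so $M$ is large.

Take $t=\tau/4$ and $W=W(t)$. Then $R_W\le\tau/2$, and the definition of $\tau$ gives $\Delta_W\le2L/\tau$. So Proposition 2.2 applies. Let $n=\lfloor\tau/200\rfloor$. The laws of $X_k$ and $Y_k$ are each bounded by twice the target, so
$$
\mathsf E[A_n']\le2nG_W\le4n\Delta_W\le L/25 .
$$
With $\varepsilon=1/2$, we obtain
$$
\mathsf P(T_{\rm C}\le n)\le\frac2{25}+\frac{16}{K_0}+\frac{16}{200}+o(1)\le\frac12
$$
for $K_0$ large enough. Hence $\mathsf E[T_{\rm C}]\ge\tau/400$. ∎

**Theorem 2.2.** *Consider a sequence of log-concave targets, and put $t_*=L/\Delta$. Suppose that there are windows $V$ such that*
$$
\Delta_V/\Delta\to1,\qquad H+R_V=o(t_*).
$$
*Then $\mathsf E\,|T_{\rm C}/t_*-1|\to0$.*

*Proof.* Lemma 2.1 gives $t_*\le32LH$, so $L\to\infty$. Proposition 2.1 with the window $V$ then gives $\mathsf E[T_{\rm C}]\le(1+o(1))t_*$. It is therefore enough to show that $\mathsf P(T_{\rm C}\le n)\to0$ for $n=\lfloor(1-2\varepsilon)t_*\rfloor$ and every fixed $0<\varepsilon<1/2$.

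Apply Proposition 2.2 with $t=L^{1/4}t_*$. Eventually its hypotheses hold and $V\subseteq W=W(t)$. Also $(H+n)/t\to0$. Since the $s_i$ are uniformly small on $W$, (2.6) gives $G_V\sim\Delta$ and $G_W-G_V=o(\Delta)$.

Split $A_n'$ into the contributions of $V$ and of $W\setminus V$. By Lemma 2.2, the first contribution divided by $nG_V$ tends to one in probability. The second has mean at most $2n(G_W-G_V)=o(L)$. Thus $A_n'/L\to1-2\varepsilon$ in probability, and Proposition 2.2 gives the claim. ∎

**Corollary 2.1.** *Let $f$ be a continuous log-concave density on $[0,1]$, positive on $(0,1)$, with $f(0)=f(1)=0$ and $I(f):=\int_0^1f'^2/f<\infty$. If $\pi(i)\propto f((i+1)/(N+2))$, then*
$$
\frac{T_{\rm C}}{N^2\ln N}\to\frac2{I(f)}\quad\text{in }L^1 .
$$

*Proof.* The normalizing constant is asymptotic to $N$. Thus $M$ has order $N$, $L\sim\ln N$ and $H=O(N^2)$.

For two consecutive grid points $x<y$,
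$$
\frac{\{f(y)-f(x)\}^2}{f(x)+f(y)}\le2\big\{\sqrt{f(y)}-\sqrt{f(x)}\big\}^2\le\frac{y-x}2\int_x^y\frac{f'^2}f .
$$
Hence $\limsup N^2\Delta\le I(f)/2$.

For small fixed $\eta>0$, the grid points in $[\eta,1-\eta]$ form a window $V$ with $R_V=O(N^2)$. Since $f$ is positive and Lipschitz near this interval, dominated convergence gives $N^2\Delta_V\to\frac12\int_\eta^{1-\eta}f'^2/f$. Let $\eta\to0$ slowly and apply Theorem 2.2. ∎

**Example 2.1 (Power targets).** Fix $\alpha>0$, and let $\pi(i)\propto\{(i+1)(N+1-i)\}^\alpha$. Here implied constants may depend on $\alpha$. We have $M\asymp N$ and $H\asymp N^2$. At distance $j\le N/4$ from an endpoint, $\rho_i\asymp N^{\alpha+1}(j+1)^{-\alpha}$ and $\delta_i\asymp N^{-\alpha-1}(j+1)^{\alpha-2}$.

- If $\alpha<1$, the full window has $R_W\asymp N^2$ and $L/\Delta=o(N^2)$.
- If $\alpha=1$, consider a window whose distance from $\{0,N\}$ is $j$, and put $\ell=1+\ln(N/(j+1))$. Then $H+R_W\asymp N^2\ell$ and $N^{-2}+\Delta_W\asymp N^{-2}\ell$. The best choice is $\ell\asymp\sqrt{\ln N}$.
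- If $\alpha>1$, Corollary 2.1 applies with $I(f)=4\alpha(2\alpha+1)/(\alpha-1)$.

Therefore
$$
\mathsf E[T_{\rm C}]\ \begin{cases}\asymp N^2,&\alpha<1,\\[1mm] \asymp N^2\sqrt{\ln N},&\alpha=1,\\[1mm] \sim\dfrac{\alpha-1}{2\alpha(2\alpha+1)}N^2\ln N,&\alpha>1.\end{cases}
$$
For comparison, Masuyama's parameter is $\theta=\min\{\max_iF_i\rho_i,\ \max_i(1-F_i)\rho_i\}$, so $\theta N\asymp N^{\alpha+2}$.

**Example 2.2 (Truncated Gaussian distribution).** Let $\pi(i)\propto\exp\{-(i-N/2)^2/(2\sigma^2)\}$, where $N=2K\sigma$ and $2\le K\le\ln\sigma$. Then $M\asymp\sigma$ and $H\asymp\sigma^2\ln K$.

A window avoiding both endpoints has $\Delta_W=O(\sigma^{-2})$. The window of radius $\sigma$ attains this order and has $R_W\asymp\sigma^2$. A window containing an endpoint has $R_W\asymp\sigma^2e^{K^2/2}/K$ and $\Delta_W\ge\pi(0)\asymp e^{-K^2/2}/\sigma$. Theorem 2.1 gives
$$
\mathsf E[T_{\rm C}]\asymp\sigma^2\min\{\ln\sigma,\ e^{K^2/2}/K\}.
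$$
For $K=\sqrt{\ln\sigma}$, this has order $\sigma^2\ln\sigma$, whereas $L/\Delta=O(\sigma^{3/2}\ln\sigma)$. Most of the information then lies at endpoints that the copies are unlikely to revisit before they meet.

### 2.4 The slowest log-concave target

Let
$$
\pi_N^*(i)=\frac2{N+2}\sin^2\frac{(i+1)\pi}{N+2}\quad(i\in\mathbb Z_N),\qquad t_N=\frac{N^2\ln N}{2\pi^2}.
$$

**Theorem 2.3.** *As $N\to\infty$, the following hold, with maxima taken over log-concave targets on $\mathbb Z_N$.*

1. *There are integers $n_N\sim t_N$ such that $\max\mathsf P(T_{\rm C}>n_N)\to0$.*
2. *We have $\max\mathsf E[T_{\rm C}]\sim t_N$, and $\mathsf E[T_{\rm C}]\sim t_N$ for the target $\pi_N^*$.*
3. *If a sequence of log-concave targets satisfies $\mathsf E[T_{\rm C}]\sim t_N$, then its total variation distance from $\pi_N^*$ tends to zero.*

*Proof.* Fix $0<\eta<1/2$, and take the window $W=\{i:\pi(i)\ge\eta/(N+1)\}$. Since $M\le N+1$, we have $L\le1+\ln(N+1)$ and $H+R_W\le CN^2/\eta$. We now bound $\Delta_W$ from below.

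If $|s_i|\ge\eta$ for some $a-1\le i\le b$, then $\Delta_W\ge\eta^3/(N+1)$, which is much larger than $N^{-2}$. Otherwise, let
$$
v(i)=\max\big\{\sqrt{\pi(i)}-\sqrt{\eta/(N+1)},\ 0\big\},\qquad -1\le i\le N+1 .
$$
This vector vanishes outside $W$. Its Euclidean distance from $(\sqrt{\pi(i)})_i$ is at most $\sqrt\eta$, so $1-\sqrt\eta\le\|v\|\le1$. The identity
$$
\delta_i=\Big(1+\sqrt{1-s_i^2}\Big)\Big(\sqrt{\pi(i+1)}-\sqrt{\pi(i)}\Big)^2
$$
gives $\Delta_W\ge(2-\eta^2)\sum_{i=-1}^N\{v(i+1)-v(i)\}^2$.

The last sum is the quadratic form of the discrete Dirichlet Laplacian. Its eigenvalues are $\lambda_j=4\sin^2(j\pi/(2N+4))$, and its first normalized eigenvector is $\sqrt{\pi_N^*}$. Let $v^\perp$ be the component of $v$ orthogonal to this eigenvector. Then
$$
\Delta_W\ge(2-\eta^2)\big\{\lambda_1(1-\sqrt\eta)^2+(\lambda_2-\lambda_1)\|v^\perp\|^2\big\}. \tag{2.9}
$$
Here $\lambda_1\sim\pi^2/N^2$ and $\lambda_2\sim4\lambda_1$.

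In either case, $\Delta_W\ge(2-\eta^2)(1-\sqrt\eta)^2\lambda_1$ for large $N$, uniformly in the target. Apply Proposition 2.1 and let $\varepsilon,\eta\to0$ slowly. This proves (1) and the upper bound in (2).

The density $f(x)=2\sin^2(\pi x)$ is log-concave and has $I(f)=4\pi^2$. So Corollary 2.1 completes the proof of (2).

For (3), keep $\eta$ fixed. If $\mathsf E[T_{\rm C}]\sim t_N$, Proposition 2.1 forces $\Delta_W\le(2+o(1))\lambda_1$. The first case above is then excluded for large $N$, and (2.9) gives $\limsup\|v^\perp\|^2\le C\sqrt\eta$. Since $v\ge0$ and $1-\sqrt\eta\le\|v\|\le1$, it follows that
$$
\limsup_{N\to\infty}\sum_i\Big(\sqrt{\pi(i)}-\sqrt{\pi_N^*(i)}\Big)^2\le C\sqrt\eta .
$$
Letting $\eta\to0$ proves (3). ∎

## 3 Running times of the perfect samplers

As in Masuyama (2017), running time means the number of uniform variables generated.

The Doubling-MBD sampler tests disjoint blocks of lengths $1,2,4,\dots$, going backward in time. Its running time $T_{\rm D}$ is twice the length of the first block that coalesces. The Read-once-MBD sampler, based on Wilson (2000), reads blocks of a fixed length $B$ until two of them have coalesced. Write $T_{\rm R}$ for its running time. Then
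$$
\mathsf P(T_{\rm D}>2^{k+1})=\prod_{j=0}^k\mathsf P(T_{\rm C}>2^j),\qquad \mathsf E[T_{\rm R}]=\frac{2B}{\mathsf P(T_{\rm C}\le B)}. \tag{3.1}
$$

**Theorem 3.1.**

1. *For every log-concave target, $\mathsf E[T_{\rm D}]\asymp\min_B\mathsf E[T_{\rm R}]\asymp H+\tau$.*
2. *Under the assumptions of Theorem 2.2,*
$$
\min_B\mathsf E[T_{\rm R}]\sim2t_*,\qquad(2-o(1))t_*\le\mathsf E[T_{\rm D}]\le(4+o(1))t_* .
$$
*The minimum is attained asymptotically by a block size $B\sim t_*$.*
3. *With the maximum taken over log-concave targets on $\mathbb Z_N$,*
$$
\min_B\ \max\ \mathsf E[T_{\rm R}]\sim\frac{N^2\ln N}{\pi^2}.
$$

*Proof.* By (2.2) and (3.1), $\mathsf E[T_{\rm R}]\ge2\mathsf E[T_{\rm C}]$ for every $B$. For $B=\lceil2\mathsf E[T_{\rm C}]\rceil$, Markov's inequality gives $\mathsf E[T_{\rm R}]\le4B$.

The time $T_{\rm D}$ is at least the backward coalescence time, which has the law of $T_{\rm C}$. Keeping only the last factor of the product in (3.1) gives
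$$
\mathsf E[T_{\rm D}]\le2\,\mathsf E\big[2^{\lceil\log_2T_{\rm C}\rceil}\big]\le4\mathsf E[T_{\rm C}]. \tag{3.2}
$$
Thus (1) follows from Theorem 2.1.

In (2), the choice $B=\lceil(1+\varepsilon)t_*\rceil$ gives $\mathsf E[T_{\rm R}]\sim2(1+\varepsilon)t_*$. Letting $\varepsilon\to0$ slowly proves the claims on $T_{\rm R}$. The upper bound on $\mathsf E[T_{\rm D}]$ follows from (3.2).

If $T_{\rm D}\le2^{k+1}$, then either the block of length $2^k$ coalesces, or the composition of all the shorter blocks does. The latter has length $2^k-1$. Hence $\mathsf P(T_{\rm D}\le2^{k+1})\le2\mathsf P(T_{\rm C}\le2^k)$. Taking the largest $2^k\le(1-\varepsilon)t_*$ shows that $\mathsf P(T_{\rm D}\le2(1-\varepsilon)t_*)\to0$, which completes (2).

For (3), take $B=n_N$ from Theorem 2.3(1). The matching lower bound follows from $\mathsf E[T_{\rm R}]\ge2\mathsf E[T_{\rm C}]$ for the target $\pi_N^*$. ∎

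We end with a comparison. The upper bounds of Masuyama (2017) favor the Doubling-MBD sampler. Theorem 3.1(2) shows that, under its assumptions, a well-tuned Read-once-MBD sampler is asymptotically at least as fast, and it still stores no random numbers.

The block size $6\lceil\theta\rceil N$ proposed there requires partial sums of the target, and it has order $N^4$ for $\pi_N^*$. The block size in Theorem 3.1(3) depends only on $N$, has order $N^2\ln N$, and is asymptotically minimax over log-concave targets.

Our proofs use log-concavity to ensure that the gap between two copies never grows. Targets outside this class, such as the Zipf distribution, are not covered.
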